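# Moving a Star: Sharp VC Bounds for Translated Starshaped Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classifiers whose decision region is a starshaped polyhedral set on a fixed simplicial fan, when both the shape and the center of the set are learned. For a fan in $\mathbb R^d$ with $n$ rays and $k$ maximal cones, Brandenburg and Jochemko bounded the VC dimension of this class by $O(d^2\log d\cdot k\log k)$. We prove the bound $O(n+d\log(k/d))$ and show that the worst case is $\Theta(k/d+d\log(2k/d))$ for all $d$ and $k$. In fixed dimension we obtain finer results. The worst case is $(1+o(1))n$ if and only if $d\le3$. It is always at most $(2+o(1))n$, and $2$ is the best constant valid in all dimensions. For kites, and for $\ell_1$-balls, the VC dimension is $(1+o(1))\,d\log_2d$, which answers a question of Bhusal, Do, Merkurjev, Miller and Wojtowytsch.

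## 1 Introduction

We ask how much expressive power a starshaped classifier gains when its center is allowed to move. We measure this power by the VC dimension, which determines, up to constant factors, the number of samples needed for distribution-free learning.

Starshaped polyhedral classifiers were introduced by Brandenburg and Jochemko [6]. One fixes a complete simplicial fan in $\mathbb R^d$ with $n$ rays and $k$ maximal cones, and learns one boundary point on each ray. With the center fixed, the VC dimension is exactly $n$ [6, Theorem 3.1]. With the center free, they regard a star as a union of $k$ simplices and obtain the bound $O(d^2\log d\cdot k\log k)$ [6, Theorem 4.9]. The two results are far apart, since $k$ can have order $n^{\lfloor d/2\rfloor}$. The general theorem of Goldberg and Jerrum [10] on semialgebraic classes gives $O(n\log k)$, which is still superlinear in $n$ in every dimension.

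Two related classes have been studied recently. Improving on Kupavskii [13], Kalmanovich and Kontorovich [12] showed that convex $d$-polytopes with at most $n$ freely moving vertices have VC dimension $\Theta(dn\log\binom nd)$ for $d\ge4$. One step of their proof constructs a polytope whose translates shatter many points. This supplies one of the lower bounds we need (Proposition 3.3(ii)). Bhusal et al. [5] considered $\ell_1$-balls, which are translated stars on the fan of coordinate orthants. They proved that the VC dimension lies between $5\lfloor d/3\rfloor$ and $(4+o(1))\,d\log_2d$, and left the true growth rate open.

### 1.1 Our contributions

**The order of the VC dimension.** We prove the bound $O(n+d\log(k/d))$ for every fan. This determines the **worst case up to absolute constants**, both for given $(d,k)$ and for given $(d,n)$, with no restriction on the parameters (Theorems 3.2 and 3.4).

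**Kites and $\ell_1$-balls.** For the fan of coordinate orthants, the VC dimension is asymptotic to $d\log_2d$. The lower bound is attained by translates of a single $\ell_1$-ball. This settles the question of [5], including the **leading constant** (Theorem 3.5).

**A threshold at dimension four.** In fixed dimension, freeing the center multiplies the VC dimension by at most $2+o(1)$. For $d\le3$ the factor is $1+o(1)$. For every $d\ge4$, the $d$ extra parameters can raise the VC dimension by an amount **linear in $n$**, and the worst-case factor tends to $2$ as $d$ grows (Theorems 4.2–4.4).

### 1.2 Limitations

Apart from Theorem 3.5, sharpness refers to the worst fan with given parameters. We do not determine the exact factor for any single $d\ge4$, and we do not know whether the error terms for $d\le3$ are optimal. The results concern sample size and give no algorithm for finding the center.

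## 2 Description of the model

### 2.1 Fans, stars and centers

We use the notation of [6]. All fans are complete and simplicial, with one chosen generator on each ray. Unless stated otherwise, $\Delta$ is a fan in $\mathbb R^d$, $d\ge2$, with generators $v_1,\dots,v_n$ and $k$ maximal cones. Its *excess* is $n-d$. We write $\log$ for $\log_2$ and $\mathbf 1$ for the all-ones vector. Implied constants are absolute unless a subscript indicates otherwise.

Each $x\in\mathbb R^d$ has a unique expression as a nonnegative combination of generators of a common cone. Let $[x]\in\mathbb R^n$ be the coefficient vector, and put $f_a(x)=\langle[x],a\rangle$. Then
$$\mathrm{PL}(\Delta)=\{f_a:a\in\mathbb R^n\}$$
is the vector space of functions that are linear on every cone. We call $f_a$ *positive* if $a\in\mathbb R^n_{>0}$, that is, if it is positive on all generators.

For $a\in\mathbb R^n_{>0}$ and a *center* $t\in\mathbb R^d$, the classifier $c_{a,t}$ gives $x$ the label $0$ if $f_a(x-t)\le1$, and the label $1$ otherwise. A finite set is *shattered* if these classifiers produce all of its labelings. We often write a labeling as a sign vector $\sigma$, with $+1$ for the label $1$.

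Let $\mathrm{VC}(\Delta)$ be the largest size of a shattered set. The generators are shattered with $t=0$, so $\mathrm{VC}(\Delta)\ge n$. For $n,k\ge d+1$, define:

- $V(d,n)$, the maximum of $\mathrm{VC}(\Delta)$ over fans in $\mathbb R^d$ with at most $n$ rays;
- $W(d,k)$, the maximum of $\mathrm{VC}(\Delta)$ over fans in $\mathbb R^d$ with at most $k$ maximal cones.

### 2.2 Building fans

Our constructions use two elementary families.

**Example 2.1 (Simplex fans).** The fan $\Sigma_p$ in $\mathbb R^p$ has generators $-\mathbf e_1,\dots,-\mathbf e_p,\mathbf 1$, any $p$ of which span a maximal cone. The function $\mu(x)=\max(0,x_1,\dots,x_p)$ belongs to $\mathrm{PL}(\Sigma_p)$.

**Example 2.2 (Planar fans).** The planar fan with *knots* $u_1<\dots<u_K$, where $K\ge2$, has the $K+1$ generators $(u_i,1)$ and $-(\frac{u_1+u_K}2,1)$. The functions $u\mapsto f_a(u,1)$ on $[u_1,u_K]$ are exactly the continuous functions that are affine between consecutive knots. On this interval $f_{\mathbf 1}(u,1)=1$.

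We combine fans by a standard operation. It describes toric fiber bundles [8] and is dual to taking deformed products of polytopes [1].

**Lemma 2.3.** *Let $\Delta$ and $\Sigma$ be fans in $\mathbb R^d$ and $\mathbb R^{d'}$, and let $\phi:\mathbb R^d\to\mathbb R^{d'}$ have coordinates in $\mathrm{PL}(\Delta)$. There is a fan $\Delta\ltimes_\phi\Sigma$ in $\mathbb R^{d+d'}$ whose piecewise linear functions are*
$$f(x)+g(z+\phi(x)),\qquad f\in\mathrm{PL}(\Delta),\ g\in\mathrm{PL}(\Sigma).$$
*Such a function is positive if $f$ and $g$ are. The numbers of rays add, and the numbers of maximal cones multiply.*

For $\phi=0$ this is the product $\Delta\times\Sigma$. The next lemma lets us ignore positivity and raise the dimension at little cost.

**Lemma 2.4.**

1. *Let $x_1,\dots,x_m\in\mathbb R^d$. Suppose that for each $\sigma\in\{\pm1\}^m$ there are $f\in\mathrm{PL}(\Delta)$ and $t$ with $\sigma_if(x_i-t)>0$ for all $i$. Then $V(d+1,n+2)\ge m$.*
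2. *$V(d+1,n+1)\ge V(d,n)$.*

All proofs are in Appendix A.

## 3 The order of the VC dimension

### 3.1 Cells of the data fan arrangement

Fix points $x_1,\dots,x_m$. A sequence $(C_1,\dots,C_m)$ of maximal cones is a *type* if some $t$ satisfies $x_i-t\in\operatorname{int}C_i$ for all $i$. Its *cell* is $\bigcap_i(x_i-C_i)$. These are the maximal cells of the data fan arrangement of [6]. They cover $\mathbb R^d$, and on each of them all the maps $t\mapsto[x_i-t]$ are affine.

**Proposition 3.1.** *Any $m\ge d$ points have at most $\binom md\big(8e(k/d)^4\big)^d$ types.*

The dependence on $k/d$, rather than on $k$, makes the resulting bound sharp for small $k$ as well. The proof splits the maximal cones into a few groups, each of which behaves like part of a simplex fan. Within a group we use an exchange argument familiar from coarse types of tropical hyperplane arrangements [7].

We then count sign patterns one cell at a time, as Bartlett, Maiorov and Meir [3] did for piecewise polynomial networks.

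**Theorem 3.2.** *Every fan satisfies $\mathrm{VC}(\Delta)=O\big(n+d\log(k/d)\big)$.*

### 3.2 Matching lower bounds

**Proposition 3.3.**

(i) *Let $p\ge2$, $b\ge1$ and $q=2^b$. Some fan in $\mathbb R^{p+q}$ with excess $2$ and $(p+1)(q+1)$ maximal cones has $\mathrm{VC}(\Delta)\ge pb$.*

(ii) *If $\min(d,n-d)\ge64$, then $V(d,n)=\Omega\big(d\log\binom nd\big)$.*

Part (i) stores a table along a parabola, a device also found in [12, 16], and it varies the shape and the center together. Part (ii) is in substance due to Kalmanovich and Kontorovich [12, Sections 4–6], because a polytope with $n$ vertices is a star on a fan with $n$ rays. We include a short proof in our setting, using bit extraction as in [3].

**Theorem 3.4.** *For all $d\ge2$ and $n,k\ge d+1$,*
$$W(d,k)=\Theta\Big(\frac kd+d\log\frac{2k}d\Big),\qquad V(d,n)=\Theta\Big(n+d\log\Big(\frac1d\binom nd\Big)\Big).$$

For $k\ge d^2\log d$ this gives $W(d,k)=\Theta(k/d)$. That is smaller than the bound of [6] by a factor of order $d^3\log d\log k$.

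### 3.3 Kites and $\ell_1$-balls

The *kite fan* consists of the coordinate orthants and their faces. Its generators are $\pm\mathbf e_1,\dots,\pm\mathbf e_d$, and $f_{\mathbf 1}$ is the $\ell_1$-norm. Here $k=2^d$, so the bound of [6] is exponential in $d$.

**Theorem 3.5.** *Each of the following classes in $\mathbb R^d$ has VC dimension $d\log d\pm O(d\log\log d)$ as $d\to\infty$: the translated stars on the kite fan, the $\ell_1$-balls, and the $\ell_1$-balls of radius $1$.*

For kites, freeing the center therefore raises the VC dimension from $2d$ to about $d\log d$.

## 4 The leading constant

For fixed $d$, Theorem 3.2 gives $V(d,n)=O_d(n)$. We now compare the implied constant with the constant $1$ of a fixed center.

### 4.1 Matchable sets

Given a type $(C_1,\dots,C_m)$, call $B\subseteq\{1,\dots,m\}$ *matchable* if one can choose distinct generators, one from each $C_i$ with $i\in B$.

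**Proposition 4.1.** *If $m\ge d$ points are shattered, then they have a type for which a uniformly random subset of $\{1,\dots,m\}$ is matchable with probability at least $k^{-O(d)}$.*

The proof encodes a labeling by its support vectors without their labels, in the spirit of unlabeled sample compression [4]. Given the type and this set, all labels are signs of polynomials in the $d$ coordinates of the center.

A matchable set has at most $n$ elements, which gives the following.

**Theorem 4.2.** *Every fan satisfies $\mathrm{VC}(\Delta)\le2n+O\big(\sqrt{nd\log k}+d\log k\big)$.*

For example, the Coxeter fan of type B considered in [6] has $n=3^d-1$ and $k=2^dd!$. Its VC dimension lies between $3^d-1$ and $(2+o(1))3^d$.

In dimensions two and three, a fan can be cut into small pieces that share few rays. This produces many disjoint obstructions to matchability.

**Theorem 4.3.** *$V(2,n)=n+O(n/\log n)$ and $V(3,n)=n+O(n/\sqrt{\log n})$.*

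### 4.2 Dimension four and higher

**Theorem 4.4.** *There is an absolute constant $C$ such that, for every $d\ge4$,*
$$\max\Big\{1+4\cdot10^{-7},\ 2-C\sqrt{\tfrac{\log d}d}\Big\}\le\liminf_{n\to\infty}\frac{V(d,n)}n\le\limsup_{n\to\infty}\frac{V(d,n)}n\le2-2^{1-2d}.$$

Both lower bounds use a list of centers whose length does not depend on $n$. For each labeling, some center on the list handles almost all points, and additional rays correct the rest. Raptor codes [17] divide the work in a similar way. The correction uses the following standard fact about sparse parity checks, whose idea goes back to Gallager [9].

**Lemma 4.5.** *Let $0<\varepsilon\le1$, let $I$ be a set of size $N$, and let $K=\lceil\varepsilon N\rceil$. There are maps $h_1,h_2,h_3:I\to\{1,\dots,K\}$ such that, on every nonempty $U\subseteq I$ with $|U|\le\varepsilon^3N/2500$, one of the maps takes some value exactly once.*

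## 5 Conclusion

The worst-case VC dimension of translated stars is now known up to absolute constants. When $n$ is large compared with $d\log k$, an unknown center costs at most a factor $2+o(1)$, and in dimensions two and three it costs only a lower-order term. With few rays in high dimension, the center can account for almost all of the VC dimension, as it does for kites.

It remains open whether $V(d,n)/n$ converges for $d\ge4$, and how quickly its limit points approach $2$ as $d$ grows.

## A Proofs

We use the following known results.

- **Warren's bound** [18]. If $m\ge N$, then $m$ real polynomials of degree at most $D\ge1$ in $N$ variables attain at most $(4eDm/N)^N$ sign vectors in $\{\pm1\}^m$.
- **The lower bound theorem** [2, 11]. A triangulated $(d-1)$-sphere with $n$ vertices has $k\ge(d-1)(n-d)+2$ facets. For fans this gives $n-d\le2k/d$ and $n\le k$.
- **Planar separators** [14]. For $s\ge1$, one can delete $O(k/\sqrt s)$ vertices from a planar graph on $k$ vertices so that every remaining component has at most $s$ vertices.
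- **Bounded differences** [15]. Suppose $Z$ is a function of $m$ independent variables, and changing one variable changes $Z$ by at most $c$. Then $\Pr(Z\le\mathbb EZ-u)\le\exp(-2u^2/(mc^2))$ for $u\ge0$, and likewise for the upper tail.
- **Least-norm points** (the KKT conditions with Carathéodory's theorem). The point of least Euclidean norm in a nonempty polyhedron $\{z:\langle A_i,z\rangle\ge\theta_i\text{ for all }i\}$ is a positive combination of a possibly empty, linearly independent set of vectors $A_i$ whose constraints are tight. It remains the least-norm point if any other constraints are dropped.
- **Gordan's theorem.** If no nontrivial nonnegative combination of $A_1,\dots,A_m$ vanishes, then some $z$ has $\langle A_i,z\rangle>0$ for all $i$.

### A.1 Proof of Lemma 2.3

The map $\Phi(x,z)=(x,z-\phi(x))$ is a bijection of $\mathbb R^{d+d'}$ and is linear on each cone of $\Delta\times\Sigma$. The images of these cones therefore form a complete simplicial fan. Its generators are $(v,-\phi(v))$ and $(0,v')$, where $v$ and $v'$ run through the generators of $\Delta$ and $\Sigma$. Its piecewise linear functions are the functions $f(x)+g(z)$ composed with $\Phi^{-1}$. Their values on the generators are $f(v)$ and $g(v')$. ∎

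### A.2 Proof of Lemma 2.4

(1) Fix one pair $(f,t)$ for each $\sigma$. Choose $M$ larger than all the finitely many numbers $f_{\mathbf 1}(x_i-t)$. On $\Delta\ltimes_{-f_{\mathbf 1}}\Sigma_1$, the function
$$F(x,z)=f_{\mathbf 1}(x)+\delta f(x)+|z-f_{\mathbf 1}(x)|$$
is positive for small $\delta>0$. Moreover $F(x_i-t,M)=M+\delta f(x_i-t)$. So $F/M$ with center $(t,0)$ realizes $\sigma$ on the points $(x_i,M)$.

(2) Embed $\mathbb R^d$ as $\mathbb R^d\times\{0\}$ and replace $v_1$ by $v^\pm=(v_1,\pm1)$. Let $T\subseteq\{v_2,\dots,v_n\}$. If $T$ spans a cone of $\Delta$, take the cones spanned by $T$, by $T\cup\{v^+\}$ and by $T\cup\{v^-\}$. If $T\cup\{v_1\}$ spans a cone of $\Delta$, also take the cone spanned by $T\cup\{v^+,v^-\}$.

Every $(x,z)$ has a unique nonnegative representation supported on one of these sets. Indeed, for $z\ge0$ the coefficients of $v^+$ and $v^-$ must be $\alpha+z$ and $\alpha$ for some $\alpha\geq 0$. Then $2\alpha$ and the other coefficients must be the entries of $[x-zv_1]$. The case $z\le0$ is symmetric.

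Hence the cones form a complete simplicial fan. Giving both $v^\pm$ the value $a_1$ extends $f_a$ to a positive function on this fan, so shattered sets remain shattered. ∎

### A.3 Proof of Proposition 3.1

Put $\kappa=k/d$ and $r=n-d\le2\kappa$.

*Grouping the cones.* For a set $S$ of $d+1$ generators, let $\mathcal K(S)$ be the family of maximal cones whose generators all lie in $S$. A maximal cone $C$ has $d$ distinct neighbors across its facets. Each neighbor uses exactly one of the $r$ generators outside $C$. We can therefore choose $S(C)$ with $C\in\mathcal K(S(C))$ and $|\mathcal K(S(C))|\ge d/r$. Every maximal cone lies in exactly $r$ families, so at most $kr/(d/r)\le4\kappa^3$ different sets are chosen.

*Linear forms within a group.* Fix a chosen set $S$. It spans $\mathbb R^d$, so it satisfies a linear relation $\sum_{v\in S}\alpha_vv=0$ that is unique up to scaling. Let $Q$ be the set of $v\in S$ for which $C_v=\operatorname{cone}(S\setminus\{v\})$ is a maximal cone. For $v\in Q$ we have $\alpha_v\ne0$. Distinct $v,v'\in Q$ lie on opposite sides of the common facet of $C_v$ and $C_{v'}$, so $\alpha_v\alpha_{v'}>0$. We may assume that $\alpha_v>0$ on $Q$.

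Choose linear forms $\eta_u$ with $x=\sum_{u\in S}\eta_u(x)u$ for all $x$. Every other expression of $x$ in terms of $S$ has coefficients $\eta_u(x)-s\alpha_u$ for some $s$. So if $x\in\operatorname{int}C_v$, then $v$ is the unique minimizer of $\eta_u(x)/\alpha_u$ over $u\in Q$. For $C=C_v$ with $S(C)=S$, put $\ell_C=\eta_v/\alpha_v$. Then
$$\ell_C(x)<\ell_{C'}(x)\qquad\text{whenever }x\in\operatorname{int}C,\ C'\ne C,\ S(C')=S(C).$$

*The case of $d$ points.* Let $(C_i)$ and $(C_i')$ be distinct types, witnessed by $t$ and $t'$. Suppose that they agree as multisets and that $S(C_i)=S(C_i')$ for all $i$. Then
$$\sum_i(\ell_{C_i}-\ell_{C_i'})(x_i-t)<0<\sum_i(\ell_{C_i}-\ell_{C_i'})(x_i-t').$$
But $\sum_i\ell_{C_i}=\sum_i\ell_{C_i'}$, so the two sums are equal, a contradiction. Hence $d$ points have at most
$$(4\kappa^3)^d\binom{k+d-1}d\le(8e\kappa^4)^d$$
types.

*The general case.* For a set $I$ of $d$ indices and a type $(C_i)_{i\in I}$ of the corresponding points, let $t^*$ be the least-norm point of its cell. A small perturbation of the data destroys no type. Since $t^*$ does not depend on $x_j$ for $j\notin I$, almost every perturbation puts $x_j-t^*$ in the interior of a maximal cone, for all choices of $I$, $(C_i)_{i\in I}$ and $j\notin I$. Make such a perturbation.

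Now take a type $(C_1,\dots,C_m)$. The least-norm point of its cell is determined by at most $d$ constraints, so it equals $t^*$ for some restriction $(C_i)_{i\in I}$. For $j\notin I$, the cone $C_j$ is then the only maximal cone containing $x_j-t^*$. Thus $I$ and the restriction determine the type. There are $\binom md$ choices of $I$. ∎

### A.4 Proof of Theorem 3.2

Let $N=n+d$. Suppose that $m\ge N$ points are shattered and have $T$ types. By shrinking $a$ slightly, we can realize each labeling with all the numbers $f_a(x_i-t)-1$ nonzero. For $t$ in a fixed cell, these numbers are polynomials of degree at most $2$ in $(a,t)$. Warren's bound gives
$$2^m\le T\,(8em/N)^N.\tag{1}$$
Apply Proposition 3.1 together with $\binom md\le(em/d)^d\le(em/N)^N$. This gives
$$m\le4d\log(k/d)+2N\log(m/N)+O(N).$$
Since $2N\log(m/N)\le m/2+O(N)$ and $N\le2n$, the theorem follows. ∎

### A.5 Proof of Proposition 3.3

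For $0\le D<q=2^b$, let $\mathrm{bit}_1(D),\dots,\mathrm{bit}_b(D)$ be the binary digits of $D$.

**(i)** Take $\Delta=\Sigma_p\ltimes_\phi\Sigma_q$ with $\phi(x)=(2\ell\mu(x))_{\ell=0}^{q-1}$. For a large $M\ge q$, consider the points $(x_j,z_c)$, where $1\le j\le p$, $1\le c\le b$ and
$$x_j=M(\mathbf e_j-\mathbf 1),\qquad z_c=(\mathrm{bit}_c(\ell)-\ell^2)_{\ell=0}^{q-1}.$$
Write the desired labels as $\mathrm{bit}_c(w_j)$ with $w\in\{0,\dots,q-1\}^p$, and take the center $(-w,0)$.

We have $\mu(x_j+w)=w_j$. The vector $z'=z_c+\phi(x_j+w)$ has entries $w_j^2-(w_j-\ell)^2+\mathrm{bit}_c(\ell)$. Hence $\mu(z')=w_j^2+\mathrm{bit}_c(w_j)$. The sum of the entries of $z'$ depends only on $w_j$, because $\sum_\ell\mathrm{bit}_c(\ell)=q/2$.

The function $g(z)=(q+1)\mu(z)-\langle\mathbf 1,z\rangle$ equals $1$ on the generators of $\Sigma_q$. By the preceding paragraph,
$$g(z')=G(w_j)+(q+1)\,\mathrm{bit}_c(w_j)$$
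for a function $G$ independent of $c$ and $M$. Put
$$f(x)=(p+1)\mu(x)-\langle\alpha,x\rangle,\qquad\alpha_j=1+\frac{G(w_j)+(p+1)w_j}M.$$
The values of $f$ on the generators of $\Sigma_p$ tend to $1$ as $M\to\infty$. Substitution gives
$$f(x_j+w)+g(z')=\theta+(q+1)\,\mathrm{bit}_c(w_j),\qquad\theta=\langle\alpha,M\mathbf 1-w\rangle-M,$$
and $\theta/M\to p-1>0$. Fix $M$ so large that $f$ and $\theta$ are positive for every $w$. Dividing by $\theta$ gives a positive function that realizes the labeling.

**(ii)** Let $\psi$ be a continuous function on a compact interval with at most $q^2$ affine pieces. We can write $\psi(u)=g(u\xi+\zeta)$, with $g\in\mathrm{PL}(\Sigma)$ and fixed vectors $\xi,\zeta$, in either of two ways.

- (A) Take for $\Sigma$ the planar fan with the knots of $\psi$. It has dimension $2$ and excess at most $q^2$.
- (B) Write $\psi$ as a difference of two positive convex functions with the same knots. Each is a maximum of $q^2$ affine functions. Take $\Sigma=\Sigma_{q^2}\times\Sigma_{q^2}$ and $g(z,z')=\mu(z)-\mu(z')$. This fan has dimension $2q^2$ and excess $2$.

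Suppose we have a fan $\Delta$, data points, centers, and a function $u\in\mathrm{PL}(\Delta)$. Pass to $\Delta\ltimes_{u\xi}\Sigma$. Append zeros to the centers, and append $\zeta+o\xi$ to each data point, where the *offset* $o$ may depend on the point. The new fan keeps all old functions. It also has a function whose value at each translated data point is $\psi(u+o)$. We call this step *adding a gate*.

Start with $\Sigma_p$ and points indexed by $(j,\ell,c)$, where $1\le j\le p$, $1\le\ell\le L$ and $1\le c\le b$. Give this point the initial coordinates $q^L(\mathbf e_j-\mathbf 1)$. Write the desired labels as $\mathrm{bit}_c(D_{j\ell})$, and take the center $-w$ with $w_j=\sum_\ell D_{j\ell}q^{\ell-1}$. Then $u_L=\mu$ has the value $w_j$ at the translated point $(j,\ell,c)$. For $i=L,\dots,1$, add two gates.

1. The first computes $D_i=\lfloor u_i/q^{i-1}\rfloor$ for integers $0\le u_i<q^i$. Linear interpolation needs at most $2q-1\le q^2$ pieces. Put $u_{i-1}=u_i-q^{i-1}D_i$. At the point $(j,\ell,c)$ we then have $D_i=D_{ji}$.
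2. The second computes $\psi(D_i+o)$, with offset $o=cq$ if $i=\ell$ and $o=0$ otherwise. Here $\psi(D)=0$ and $\psi(cq+D)=2\,\mathrm{bit}_c(D)-1$ for integers $0\le D<q$ and $1\le c\le b$. This needs at most $(b+1)q\le q^2$ pieces.

The sum of the second gates equals $2\,\mathrm{bit}_c(D_{j\ell})-1$. By Lemma 2.4(1), some fan shatters $pLb$ points. With (A), its dimension is $p+4L+1$ and its excess is at most $2+2Lq^2$. With (B), its dimension is $p+4Lq^2+1$ and its excess is at most $2+4L$.

Let $s=\min(d,n-d)$, $p=\lfloor d/2\rfloor$ and $L=\lfloor s/64\rfloor$. Let $q^2$ be the largest power of $4$ not exceeding $2n/s$. Then $q\ge2$ and $Lq^2\le n/32$. Use (A) if $n\ge2d$, and (B) otherwise. In both cases the dimension is at most $d$ and the excess is at most $n-d$. Lemma 2.4(2) gives
$$V(d,n)\ge pLb=\Omega\big(ds\log(2n/s)\big).$$
This suffices, since $\binom nd=\binom ns\le(en/s)^s$. ∎

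### A.6 Proof of Theorem 3.4

The upper bounds follow from Theorem 3.2, since every fan has $n\le d+2k/d$ and $k\le\binom nd$.

Starting from $\Sigma_d$, perform $j$ stellar subdivisions of maximal cones. The result has $d+1+j$ rays and $d+1+j(d-1)$ maximal cones. Hence $V(d,n)\ge n$ and $W(d,k)=\Omega(d+\kappa)$, where $\kappa=k/d$.

This proves the lower bound for $W$ when $\min(d,\kappa)\le4$ or $\kappa\ge d^2$, because then $d\log(2\kappa)=O(d+\kappa)$. In the other cases, let $q$ be the largest power of $2$ not exceeding $\min(d,\kappa)/2$, and let $p=d-q$. The fan of Proposition 3.3(i) has at most $2dq\le k$ maximal cones. Its VC dimension is $\Omega(d\log\min(d,\kappa))=\Omega(d\log(2\kappa))$.

For $V$, the bound $V(d,n)\ge n$ suffices if $n=d+1$ or $d<64$. If $2\le n-d<64\le d$, then $\log\binom nd=O(\log d)$. In that case apply Proposition 3.3(i) with $d/4<q\le d/2$ and $p=d-q$. The remaining case is Proposition 3.3(ii). ∎

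### A.7 Proof of Theorem 3.5

The three classes are nested. It suffices to bound the largest from above and the smallest from below.

*Upper bound.* For the kite fan, a type is determined by the position of each coordinate of $t$ among the corresponding coordinates of the $m$ points. So $T\le(m+1)^d$, and (1) gives
$$m\le d\log(m+1)+3d\log\frac{8em}{3d}.$$
Theorem 3.2 gives $m=O(d^2)$. Substituting this on the right gives $m=O(d\log d)$. Substituting again gives $m\le d\log d+O(d\log\log d)$.

*A table of words.* For large $J$, put
$$E=\lceil J/\ln J\rceil,\qquad N=J-E,\qquad b=\lfloor\log(E/(4\ln J))\rfloor.$$
We claim that there are words $w(j,\beta)\in\{0,1\}^b$, for $1\le j\le J$ and $1\le\beta\le N$, with the following property. For any words $y_1,\dots,y_N$, some permutation $\pi$ of $\{1,\dots,J\}$ satisfies $w(\pi(\beta),\beta)=y_\beta$ for all $\beta\le N$.

Choose the words independently and uniformly. Suppose the property fails. By Hall's theorem there are, for some $1\le u\le N$, a set $U$ of $u$ indices $\beta$, words $y_\beta$ for $\beta\in U$, and a set $Z$ of $u$ indices $j$, such that $w(j,\beta)\ne y_\beta$ whenever $\beta\in U$ and $j\notin Z$. There are at most $J^{3u}$ such choices. Each has probability at most $(1-2^{-b})^{uE}\le J^{-4u}$. Since $\sum_{u\ge1}J^{-u}<1$, the claim follows.

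*The points.* Let $g=\lceil\log^2d\rceil$ and $J=\lfloor(d-1)/(g+\log d)\rfloor$. Then
$$gJ+Nb+1\le d,\qquad gNb=d\log d-O(d\log\log d).$$
We use $gJ$ coordinates indexed by pairs $(\gamma',j)$, another $Nb$ coordinates indexed by pairs $(\beta',c')$, and one final coordinate. Any further coordinates are zero throughout.

For $1\le\gamma\le g$, $1\le\beta\le N$ and $1\le c\le b$, define the point $x^{\gamma\beta c}$ as follows. In the first group, its coordinate $(\gamma',j)$ is
$$\beta-1+w_c(j,\beta)+\mathbb 1_{\{\gamma'=\gamma\}},$$
where $w_c$ denotes the $c$-th letter. In the second group, its coordinate $(\beta,c)$ is a large constant $M$ and the others are zero. Its final coordinate is zero.

*The center.* Let labels $y_{\gamma\beta c}\in\{0,1\}$ be given. For each $\gamma$, choose a permutation $\pi_\gamma$ with $w_c(\pi_\gamma(\beta),\beta)=y_{\gamma\beta c}$ for all $\beta$ and $c$. In the first group, give the center the value $\tau$ in coordinate $(\gamma,\pi_\gamma(\tau))$, for $1\le\tau\le J$. This group contributes
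$$\sum_{\gamma'=1}^g\sum_{\tau=1}^J\big|\beta-1-\tau+w_c(\pi_{\gamma'}(\tau),\beta)+\mathbb 1_{\{\gamma'=\gamma\}}\big|$$
to the $\ell_1$-distance from $x^{\gamma\beta c}$.

Without the indicator, this sum does not depend on $\gamma$. Adding $1$ to an integer raises its absolute value by $1$ if the integer is nonnegative, and lowers it by $1$ otherwise. The indicator therefore changes the term $(\gamma,\tau)$ by $+1$ for $\tau<\beta$, by $-1$ for $\tau>\beta$, and by $2y_{\gamma\beta c}-1$ for $\tau=\beta$. So the contribution equals $R_{\beta c}+2y_{\gamma\beta c}$, where $R_{\beta c}\ge-2$ does not depend on $\gamma$.

In the second group, give the center the coordinates $s_{\beta c}=1+R_{\beta c}/2$. We may fix $M$ so that these lie in $[0,M]$ for every labeling. Let $S$ be their sum. This group contributes $M-2s_{\beta c}+S$, so the total so far is $M-2+S+2y_{\gamma\beta c}$.

Finally, let $\rho=(Nb+1)M$, and give the center the final coordinate $\rho-(M-2+S)\ge0$. The distance to $x^{\gamma\beta c}$ is now exactly $\rho+2y_{\gamma\beta c}$. Hence balls of radius $\rho$ shatter the $gNb$ points. Rescaling gives radius $1$. ∎

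### A.8 Proof of Proposition 4.1

Write $A_i(t)=[x_i-t]$. For each $\sigma\in\{\pm1\}^m$, fix $(a^\sigma,t^\sigma)$ with
$$\sigma_i\big(\langle A_i(t^\sigma),a^\sigma\rangle-1\big)>0\qquad\text{for all }i.$$
These inequalities persist when the thresholds $1$ are replaced by the entries of any $\theta\in\mathbb R^m$ close enough to $\mathbf 1$.

Let $t$ and $B\subseteq\{1,\dots,m\}$ be such that the vectors $A_i(t)$, $i\in B$, are linearly independent. Let $G$ be their Gram matrix, so that $\det G>0$. Put $\lambda=G^{-1}\theta_B$ and $a_B=\sum_{i\in B}\lambda_iA_i(t)$. For $B=\emptyset$, read $\det G=1$ and $a_B=0$. Define
$$P_i^B(t)=\begin{cases}\det G\cdot\lambda_i,&i\in B,\\ \det G\cdot\big(\langle A_i(t),a_B\rangle-\theta_i\big),&i\notin B.\end{cases}$$
As a function of $\theta$, each $P_i^B(t)$ is a nonzero linear form. We can therefore fix $\theta$ near $\mathbf 1$ so that none of the finitely many numbers $P_i^B(t^\sigma)$ vanishes.

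Given $\sigma$, let $a^*$ be the least-norm point of the nonempty polyhedron
$$\{a\in\mathbb R^n:\sigma_i(\langle A_i(t^\sigma),a\rangle-\theta_i)\ge0\text{ for all }i\}.$$
Then $a^*=\sum_{i\in B}\lambda_iA_i(t^\sigma)$ for a set $B$ of linearly independent tight constraints, with $\sigma_i\lambda_i>0$. Tightness means $G\lambda=\theta_B$, so $a^*=a_B$. By feasibility and the choice of $\theta$,
$$\sigma_i=\operatorname{sign}P_i^B(t^\sigma)\qquad\text{for all }i.$$

Choose a type whose cell contains $t^\sigma$. Each $A_i(t^\sigma)$ is supported on the generators of $C_i$. The matrix with rows $A_i(t^\sigma)$, $i\in B$, has a nonzero maximal minor, and a nonzero term of this minor shows that $B$ is matchable.

On the cell, the $A_i(t)$ are affine in $t$. By Cramer's rule, the $P_i^B$ are given there by polynomials in $t$ of degree at most $2n$. By Warren's bound, each pair of a type and a matchable set accounts for at most $(8enm/d)^d$ vectors $\sigma$.

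Let $Y$ be the largest number of matchable sets of any type. Proposition 3.1 gives
$$2^m\le\binom md\big(8e(k/d)^4\big)^d\,(8enm/d)^d\,Y.$$
We have $d<n\le k$, and $m=O(k^2)$ by Theorem 3.2. Hence $Y/2^m\ge k^{-O(d)}$. ∎

### A.9 Proof of Theorem 4.2

Suppose that $m=2n+u$ points are shattered, with $u>0$. A random subset has at most $n$ elements with probability at most $\exp(-u^2/(2m))$. Proposition 4.1 therefore gives $u^2=O((n+u)d\log k)$. Hence $u=O(\sqrt{nd\log k}+d\log k)$. ∎

### A.10 Proof of Theorem 4.3

Only the upper bounds need proof. Let $d\in\{2,3\}$, let $n$ be large, and put $s=\lfloor\frac16\log n\rfloor$. We first partition the maximal cones into classes of at most $s$ cones so that
$$\sum_Rn_R\le n+O\big(n/s^{1/(d-1)}\big),\tag{2}$$
where $n_R\le3s$ is the number of generators used by the class $R$.

For $d=2$, take runs of consecutive cones. For $d=3$, the adjacency graph of the maximal cones is planar and cubic, with $2n-4$ vertices. Apply the separator theorem, and take as classes the remaining components and the individual deleted vertices. Only $O(n/\sqrt s)$ two-dimensional cones separate different classes, and each contains two rays. The maximal cones around a ray form a cycle. So the number of classes using that ray is at most one plus the number of separating cones containing it. This proves (2).

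Let $m$ points be shattered, and take the type given by Proposition 4.1. Let $m_R$ be the number of indices $i$ with $C_i\in R$. No matchable set contains $n_R+1$ of these indices. We thus find
$$\sum_R\Big\lfloor\frac{m_R}{n_R+1}\Big\rfloor\ge\frac{m-\sum_Rn_R}{3s+1}$$
disjoint sets, each of size at most $3s+1$, none of which lies in a matchable set. The events that a random subset contains these sets are independent. Hence
$$n^{-O(1)}\le\exp\Big(-2^{-3s-1}\,\frac{m-\sum_Rn_R}{3s+1}\Big).$$
It follows that $m\le\sum_Rn_R+O(\sqrt n\log^2n)$, and (2) completes the proof. ∎

### A.11 Proof of Theorem 4.4

**Upper bound.** Fix $d$, let $m=\mathrm{VC}(\Delta)$, and take the type given by Proposition 4.1. Since $k\le n^d$, Theorem 4.2 gives $m\le(2+o(1))n$.

For a random subset $B$, let $Z$ be $|B|$ plus the number of generators that lie in no $C_i$ with $i\in B$. If $B$ is matchable, then $Z\le n$. On average, a generator lies in $C_i$ for $dm/n$ indices $i$. By convexity, $\mathbb EZ\ge m/2+n2^{-dm/n}$. Adding or removing one index changes $Z$ by at most $d$. Bounded differences and Proposition 4.1 now give
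$$\frac m2+n2^{-dm/n}\le n+O_d\big(\sqrt{n\log n}\big).$$
Thus $m/n\le2-2^{1-2d}+o(1)$.

**Lower bound in dimension four.** Put $R=2500\cdot6^3=540000$ and $L=R+4$, which is even. Let $N$ be large. Take maps $h_1,h_2,h_3$ on $\{0,\dots,N-1\}$ from Lemma 4.5 with $\varepsilon=1/6$, so that $K=\lceil N/6\rceil$.

*The fan.* For $-1\le\alpha\le2N-1$, *block* $\alpha$ consists of the integer positions $\alpha L+1,\dots,\alpha L+L$. Give it the $L-1$ knots
$$\alpha L+\{1,\ \tfrac52,\ \tfrac72,\ \dots,\ L-\tfrac32,\ L\}.$$
Let $\Gamma$ be the planar fan with all these knots. Among the vectors $[(i,1)]$, with $i$ a position, the coefficient of the $\ell$-th knot of block $\alpha$ is nonzero exactly for $i=\alpha L+\ell$ and $i=\alpha L+\ell+1$.

Let $\Gamma'$ be a planar fan with $N+3K+1$ knots. Name them as follows: a *link knot* for each $\beta\in\{0,\dots,N-1\}$, a *check knot* for each pair in $\{1,2,3\}\times\{1,\dots,K\}$, and one *spare knot*. The fan $\Gamma\times\Gamma'$ in $\mathbb R^4$ has $(2L-\frac12)N+O(1)$ rays.

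*The points.* Take $x_i=(i,1,u_i,1)$ for $1\le i\le2LN$. With $o_\beta=(2\beta+1)L$, let $u_i$ be:

- the link knot of $\beta$, if $i=o_\beta$ or $i=o_\beta+L$;
- the check knot $(r,h_r(\beta))$, if $i=o_\beta-r$ with $r\in\{1,2,3\}$;
- the spare knot otherwise.

We use the centers $t_j=(j,0,0,0)$ for $0\le j<R$. With center $t_j$, the index $i$ occupies position $i-j$. For every such $j$, the indices $o_\beta-3,\dots,o_\beta+j$ lie in block $2\beta$. The indices $o_\beta+j+1,\dots,o_\beta+L$ lie in block $2\beta+1$.

*Choosing the center.* Fix $\sigma$. Call $\beta$ *critical for $j$* if $o_\beta+j$ is the one and only index $i\in\{o_\beta,\dots,o_\beta+R-1\}$ with $\sigma_i=\sigma_{i+1}$. Each $\beta$ is critical for at most one $j$. So we can fix $j$ with at most $N/R$ critical values of $\beta$.

*Choosing the shape.* Suppose that $\sum_i\lambda_i[x_i-t_j]=0$, with $\sigma_i\lambda_i\ge0$ for all $i$. We show that $\lambda=0$.

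The coordinates belonging to $\Gamma$ show that, on each block, $\lambda$ either vanishes or is nowhere zero with alternating signs. They also show that $\lambda$ vanishes on any block with an unoccupied position, in particular on block $-1$. The link knot gives $\lambda_{o_\beta}=-\lambda_{o_\beta+L}$. So $\lambda$ is nonzero on both of the blocks $2\beta$ and $2\beta+1$, or on neither. Let $U$ be the set of $\beta$ of the first kind.

Let $\beta\in U$. Since $L$ is even, both $\lambda_{o_\beta+j}$ and $\lambda_{o_\beta+j+1}$ have the sign of $(-1)^j\lambda_{o_\beta}$. All other consecutive signs in the two blocks alternate. These signs agree with $\sigma$, so $\beta$ is critical for $j$. Hence $|U|\le N/R$.

If $U$ were nonempty, Lemma 4.5 would give a check knot whose coordinate in $\sum_i\lambda_i[x_i-t_j]$ has exactly one nonzero term. This is impossible, so $\lambda=0$.

By Gordan's theorem, some $z$ satisfies $\sigma_if_z(x_i-t_j)>0$ for all $i$. Also $f_{\mathbf 1}(x_i-t_j)=2$ for all $i$. For small $\delta>0$, the vector $a=\frac12\mathbf 1+\delta z$ is therefore positive and realizes $\sigma$. Thus all $2LN$ points are shattered, and
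$$\liminf_{n\to\infty}\frac{V(4,n)}n\ge\frac{4L}{4L-1}>1+4\cdot10^{-7}.$$
Lemma 2.4(2) extends this to every $d\ge4$.

**Lower bound in large dimension.** Let $q\ge2500$ be odd, and put $L=2q-\lceil4\sqrt{q\ln q}\,\rceil$. For large $N$, we shatter $m=LN$ points indexed by $(\beta,\ell)$, where $1\le\beta\le N$ and $1\le\ell\le L$.

*The fan and the points.* Take a cyclic polytope of dimension $q+1$ with $N(q+1)$ vertices and the origin in its interior. Let $\Sigma$ be the fan over its faces. Since $q+1$ is even, Gale's evenness condition shows that any $q+1$ consecutive vertices span a facet. So $\Sigma$ has maximal cones $C_1,\dots,C_N$ with disjoint sets of generators. A function in $\mathrm{PL}(\Sigma)$ can be prescribed as an arbitrary linear function on each of these cones.

Choose $p_\beta\in\operatorname{int}C_\beta$, and a linear hyperplane $H$ containing no $p_\beta$. Let $\nu_\ell\in H$ have coordinates $(1,\ell,\dots,\ell^{q-1})$ in a basis of $H$. Take the basis vectors so short that $p_\beta\pm\nu_\ell\in C_\beta$ for all $\beta$ and $\ell$.

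List $\{\pm1\}^L$ as $\omega^0,\dots,\omega^{2^L-1}$. Let $\Gamma$ be the planar fan with knots $1,\dots,L2^L$. Choose $\phi$ with coordinates in $\mathrm{PL}(\Gamma)$ and $\phi(jL+\ell,1)=\omega^j_\ell\nu_\ell$. On $\Gamma\ltimes_\phi\Sigma$, use the points $x_{\beta\ell}=(\ell,1,p_\beta)$ and the centers $t_j=(-jL,0,0)$.

A function $g\in\mathrm{PL}(\Sigma)$ gives the value $g(p_\beta+\omega^j_\ell\nu_\ell)$ at $x_{\beta\ell}-t_j$. Choosing $g(p_\beta)=0$, we can obtain the values $\omega^j_\ell P_\beta(\ell)$ for arbitrary polynomials $P_1,\dots,P_N$ of degree less than $q$.

*Choosing the center.* Fix $\sigma$. Call $\beta$ *bad for $j$* if the sequence $(\sigma_{\beta\ell}\omega^j_\ell)_{\ell}$ has at least $q$ sign changes. For uniformly random $j$, the number of sign changes is binomial with parameters $L-1$ and $\frac12$. So $\beta$ is bad with probability at most
$$\exp\Big(-\frac{2\,(2\sqrt{q\ln q})^2}{2q}\Big)=q^{-4}.$$
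Fix $j$ such that the set $U$ of pairs $(\beta,\ell)$ with $\beta$ bad has size at most $q^{-4}m$.

If $\beta$ is not bad, choose $P_\beta$ with the signs $\sigma_{\beta\ell}\omega_\ell^j$, by placing one root at each sign change. If $\beta$ is bad, put $P_\beta=0$. The resulting function $f$ vanishes on $U$ and has the required strict sign at every other point.

*Correcting the remaining points.* Apply Lemma 4.5 to the $m$ indices with $\varepsilon=1/q$. Multiply the fan by three planar fans with knots $1,\dots,\lceil m/q\rceil$. Append the coordinates $(h_r(i),1)$, $r=1,2,3$, to the point with index $i$, and append zeros to the centers. None of this depends on $\sigma$.

We have $|U|\le\varepsilon^3m/2500$. In the three new factors, the coefficient vectors of the points of $U$ are linearly independent, since the support of a dependence would contradict Lemma 4.5. So some piecewise linear function $f'$ takes the values $\sigma_i$ on $U$. For small $\delta>0$, the function $f+\delta f'$ has the required sign at every point.

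By Lemma 2.4(1), some fan of dimension $q+10$ with at most $N(q+1)+3m/q+O_q(1)$ rays shatters $m$ points. Therefore
$$\liminf_{n\to\infty}\frac{V(q+10,n)}n\ge\Big(\frac{q+1}L+\frac3q\Big)^{-1}=2-O\Big(\sqrt{\tfrac{\log q}q}\Big).$$
Lemma 2.4(2) covers all large $d$, and enlarging $C$ covers the rest. ∎

### A.12 Proof of Lemma 4.5

Choose all values of the three maps independently and uniformly. Let $U$ have size $u$, where $1\le u\le\varepsilon^3N/2500$, and order its elements. If $h_r$ takes no value exactly once on $U$, then at least $u/2$ elements repeat the value of an earlier element. This has probability at most $2^u(u/K)^{u/2}$. The probability that some $U$ fails for all three maps is therefore at most
$$\sum_u\Big(\frac{eN}u\Big)^u8^u\Big(\frac u{\varepsilon N}\Big)^{3u/2}=\sum_u\Big(8e\sqrt{\frac u{\varepsilon^3N}}\Big)^u\le\sum_{u\ge1}\Big(\frac{8e}{50}\Big)^u<1.$$
So suitable maps exist. ∎
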